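# Log-Concave Channels Compose: A Proof by a Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Tull's theorem that log-concave channels between convex spaces form a symmetric monoidal category. Where the original proof invokes the Prékopa–Leindler inequality, we maximise one continuous function on the unit square. Log-concavity is taken in the form that Tull's proof uses, which tests every convex measurable superset of a Minkowski sum. His printed definition tests only measurable Minkowski sums. We show that under that reading the theorem fails for general convex spaces, that the form used here is the largest repair retaining the measurable affine maps, and that the two forms agree on convex Borel subsets of separable Banach spaces.

## 1 Introduction

Why should one log-concave process followed by another be log-concave? The question arises in Tull's categorical treatment [12] of Gärdenfors' conceptual spaces [3]. There a fuzzy concept is a log-concave function, and a process acting on concepts is a log-concave probabilistic channel. The main result [12, Theorem 16] says that these channels form a symmetric monoidal subcategory $\mathbf{LCon}$ of the category $\mathbf{Prob}$ of all channels.

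The difficulty lies in composition, where an inequality between measures of sets must be turned into one between integrals. Here we do this by truncating the integrands and choosing the truncation heights at which the desired inequality fails most. The derivative of a truncated integral is the measure of a level set. So the first-order conditions at those heights contradict the hypothesis, applied to a single triple of sets.

One point about the statement needs care. Definition 11 of [12] imposes its inequality only when a Minkowski sum $A+_pB$ is measurable, but the proof of Theorem 16 applies it to every convex measurable $C\supseteq A+_pB$. We adopt the second form and prove the theorem for all convex spaces. With the first form read literally, the theorem is false in that generality (Example 9). We prove it on classes of spaces where the two forms agree (Corollary 12).

**Related work.** The setting of convex algebras comes from Bolt et al. [1]. The integral inequality we need, Lemma 5, is known, and our contribution is its proof. We know of three earlier routes to inequalities of this kind.

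- Tull [12, Theorem 14] uses the layer-cake formula and an exponential substitution, and then quotes the one-dimensional Prékopa–Leindler inequality [11].
- Van Hintum [5, Proposition 1.4] and Machado and Ramos [9, §2.2] pair level sets by a transport map. This requires differentiating that map, changing variables and applying an inequality between means.
- Malliaris, Melbourne, Roberto and Roysdon [10, Theorem 2.4] adapt the Hadwiger–Ohmann argument. They approximate by step functions and induct on the number of values, using balanced truncations and superadditivity of means.

The works [5, 9, 10] also prove results beyond our scope, and Cordero-Erausquin [2] reviews the area. Our proof shares its truncations with [10], but needs no transport map, change of variables, step-function approximation or induction. It does not even use Hölder's inequality or the inequality of arithmetic and geometric means. The idea of examining the point where concavity fails most is borrowed from Korevaar's concavity maximum principle for differential equations [8]. Ishige, Liu and Salani [6] obtain Prékopa–Leindler type inequalities from parabolic equations, whereas we need only first derivatives.

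**Structure of article.** Sections 2 and 3 fix notation for concepts and channels. Section 4 contains the whole proof of the main result (Lemma 5 and Theorem 7), followed by Tull's companion result that $\mathbf{LCon}$ is canonical. Section 5, on which that proof does not depend, compares the two forms of the definition.

## 2 Conceptual Spaces and Fuzzy Concepts

We follow the terminology of [12]. Throughout, $p\in(0,1)$ and $q=1-p$.

**Definition 1.** A *convex space* is a set $X$ carrying both a $\sigma$-algebra $\Sigma_X$ and the structure of a convex algebra, that is, an algebra for the finite distribution monad. For $\lambda\in[0,1]$ we write
$$x+_\lambda x'=\lambda x+(1-\lambda)x',\qquad A+_\lambda B=\{a+_\lambda b\mid a\in A,\ b\in B\}.$$
A *crisp concept* is a measurable subset closed under convex combinations. A map is *affine* if it preserves convex combinations.

The product $X\otimes Y$ is the set $X\times Y$ with componentwise combinations and the product $\sigma$-algebra. Each section $E^y=\{x\mid (x,y)\in E\}$ of a crisp concept $E$ of $X\otimes Y$ is a crisp concept of $X$.

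**Definition 2.** A *fuzzy concept* is a measurable function $u\colon X\to[0,1]$ such that $u(x+_px')\ge u(x)^pu(x')^q$ for all $x,x',p$.

A fuzzy concept is in particular *quasi-concave*: $u(x+_px')\ge\min\{u(x),u(x')\}$. Hence its *cuts*
$$u_s=\{x\mid u(x)\ge s\}$$
are crisp concepts. We use the same notation for the cuts of any function.

## 3 Probabilistic Channels

As in [12], we take the following standard symmetric monoidal category as given; see [4].

**Definition 3.** The objects of $\mathbf{Prob}$ are convex spaces. A morphism $f\colon X\to Y$, called a *channel*, assigns to each $x$ a subprobability measure $f(x)=f(x,-)$ on $Y$, with $f(-,A)$ measurable for all $A\in\Sigma_Y$. Composition and tensor are
$$(g\circ f)(x,A)=\int_Y g(-,A)\,df(x),\qquad (f\otimes g)(x,y)=f(x)\otimes g(y),$$
the latter being the product measure. The unit $I$ is the one-point space.

We identify a measurable map $\pi$ with the channel $x\mapsto\delta_{\pi(x)}$. Identities and coherence isomorphisms, including the symmetries, are then measurable affine maps. Channels $I\to X$ are *states*. Channels $X\to I$ are *effects*, and are the same as measurable functions $X\to[0,1]$.

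## 4 The Category of Log-Concave Channels

**Definition 4 (Log-concave channels).** A channel $f\colon X\to Y$ is *log-concave* if
$$f(x+_px',C)\ \ge\ f(x,A)^p\,f(x',B)^q \tag{1}$$
for all $x,x'\in X$, all $p\in(0,1)$ and all crisp concepts $A,B,C$ of $Y$ with $A+_pB\subseteq C$. We write $\mathbf{LCon}$ for the convex spaces together with these channels.

The only analytic ingredient is the following lemma.

**Lemma 5 (From cuts to integrals).** *Let $\mu,\nu,\omega$ be finite measures on a measurable space $Y$, and let $u,v,w\colon Y\to[0,1]$ be measurable. If*
$$\mu(w_{s^pt^q})\ \ge\ \nu(u_s)^p\,\omega(v_t)^q\qquad\text{for all }s,t\in(0,1], \tag{2}$$
*then*
$$\int w\,d\mu\ \ge\ \Big(\int u\,d\nu\Big)^p\Big(\int v\,d\omega\Big)^q .$$

*Proof.* Suppose that the right side exceeds the left by more than $2\varepsilon$, where $\varepsilon>0$. On $[0,1]$ define
$$U(s)=\int\min(u,s)\,d\nu,\qquad V(t)=\int\min(v,t)\,d\omega,\qquad W(r)=\int\min(w,r)\,d\mu+\varepsilon(1+r).$$
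For $s'<s$, the quotient $(U(s)-U(s'))/(s-s')$ lies between $\nu(u_s)$ and $\nu(u_{s'})$, and $u_{s'}$ decreases to $u_s$ as $s'\uparrow s$. The same reasoning applies to $V$ and $W$. So all three functions are continuous, and on $(0,1]$ they have left derivatives
$$U'(s)=\nu(u_s),\qquad V'(t)=\omega(v_t),\qquad W'(r)=\mu(w_r)+\varepsilon .$$

Let $(s,t)$ be a point of $[0,1]^2$ at which the continuous function
$$R(s,t)=\frac{U(s)^p\,V(t)^q}{W(s^pt^q)}$$
is largest, and put $r=s^pt^q$. Then $R(s,t)\ge R(1,1)>1$. Hence $U(s),V(t)>0$, and so $s,t>0$.

Lowering $s$ or $t$ cannot increase $\log R$, so both of its left partial derivatives are non-negative. Since $\partial r/\partial s=pr/s>0$ and $\partial r/\partial t=qr/t>0$, this says that
$$\frac{s\,U'(s)}{U(s)}\ \ge\ \frac{r\,W'(r)}{W(r)},\qquad\qquad \frac{t\,V'(t)}{V(t)}\ \ge\ \frac{r\,W'(r)}{W(r)} .$$
Raise these to the powers $p$ and $q$, multiply, and cancel $s^pt^q=r$. By (2), we obtain
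$$R(s,t)\ \le\ \frac{U'(s)^p\,V'(t)^q}{W'(r)}\ =\ \frac{\nu(u_s)^p\,\omega(v_t)^q}{\mu(w_r)+\varepsilon}\ <\ 1,$$
a contradiction. ∎

**Remark 6.** Although we do not need it, the lemma extends to $\sigma$-finite measures and $[0,\infty)$-valued functions, with (2) assumed for all $s,t>0$. This recovers [12, Theorem 14]. We may assume that $w$ is integrable, in which case $W$ is continuous and has the stated left derivative even if $\mu$ is infinite. Replacing each function $\varphi$ by $\min(\varphi,n)/n$ preserves (2) on $(0,1]^2$, and so does restricting $\nu$ and $\omega$ to sets of finite measure. The proof then applies, and monotone convergence removes both restrictions.

The main result follows directly.

**Theorem 7.** *With log-concavity as in Definition 4, $\mathbf{LCon}$ is a symmetric monoidal subcategory of $\mathbf{Prob}$. It contains all convex spaces and all measurable affine maps.*

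*Proof.* In each step, $A,B,C$ are crisp concepts of the relevant codomain with $A+_pB\subseteq C$.

*Affine maps.* For a measurable affine map $\pi$, the right side of (1) vanishes unless $\pi(x)\in A$ and $\pi(x')\in B$. In that case $\pi(x+_px')\in C$, and both sides equal $1$. This covers the identities and coherence isomorphisms.

*Composition.* Let $f\colon X\to Y$ and $g\colon Y\to Z$ be log-concave, and put
$$u=g(-,A),\qquad v=g(-,B),\qquad w=g(-,C).$$
Applying (1) for $g$ to the triples $(A,A,A)$, $(B,B,B)$ and $(C,C,C)$ shows that these are fuzzy concepts, so their cuts are crisp concepts. Applying it to $(A,B,C)$ gives $w(y+_py')\ge u(y)^pv(y')^q$, and hence
$$u_s+_pv_t\subseteq w_{s^pt^q}.$$
Now (1) for $f$ gives (2) with $\mu=f(x+_px')$, $\nu=f(x)$ and $\omega=f(x')$. The conclusion of Lemma 5 is exactly (1) for $g\circ f$.

*Tensor.* Let $f\colon X\to Y$ be log-concave and let $Z$ be a convex space. We have $(f\otimes\mathrm{id}_Z)((x,z),E)=f(x,E^z)$. The sections of $A,B,C\subseteq Y\otimes Z$ are crisp concepts satisfying
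$$A^z+_pB^{z'}\subseteq C^{z+_pz'},$$
so (1) for $f$ gives (1) for $f\otimes\mathrm{id}_Z$. Composing with symmetries shows that $\mathrm{id}_Z\otimes f$ is log-concave too. Finally, $f\otimes g=(f\otimes\mathrm{id})\circ(\mathrm{id}\otimes g)$. ∎

For completeness we include the companion result [12, Theorem 19]. Following Tull, call $Y$ *well-behaved* if, for all crisp concepts $A,B$ of $Y$, the convex set
$$S_{A,B}=\{(a+_\lambda b,\lambda)\mid a\in A,\ b\in B,\ \lambda\in[0,1]\}$$
is measurable in $Y\otimes[0,1]$. The argument is his, except for the case of affine functions, where a limit replaces his quadratic interpolation.

**Theorem 8 (Canonicity).** *Let $\mathbf C$ be a symmetric monoidal subcategory of $\mathbf{Prob}$ whose objects are well-behaved and include $[0,1]$. Suppose that its effects include the indicators of all crisp concepts of its objects, and that one of the following holds.*

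1. *Every effect of $\mathbf C$ is a fuzzy concept.*
2. *Every effect of $\mathbf C$ is quasi-concave, and the effects on $[0,1]$ include either all functions $\lambda\mapsto c^\lambda$ with $0<c\le1$, or all affine functions $[0,1]\to[0,1]$.*

*Then $\mathbf C$ is a symmetric monoidal subcategory of $\mathbf{LCon}$.*

*Proof.* We first show that condition 2 implies condition 1. Let $u$ be an effect on $X$ and let $x,x'\in X$. By symmetry, and since zero values give nothing to prove, assume $u(x)\ge u(x')>0$. Put $c=u(x')/u(x)$.

Suppose that $\ell\colon[0,1]\to[0,1]$ has $\ell(0)=1$ and $\ell(1)=c$, and that $u\otimes\ell$ is quasi-concave. Then $u\otimes\ell$ takes the value $u(x')$ at both $(x,1)$ and $(x',0)$, so
$$u(x+_px')\,\ell(p)\ge u(x').$$
In the exponential case take $\ell(\lambda)=c^\lambda$, which gives $u(x+_px')\ge u(x)^pu(x')^q$. In the affine case take $\ell_n(\lambda)=(1-\lambda+\lambda c^{1/n})^n$. Here $u\otimes\ell_n$ is quasi-concave, being the restriction of an effect on $X\otimes[0,1]^{\otimes n}$ along the diagonal of $[0,1]^n$. Since $\ell_n(p)\to c^p$, the same inequality follows.

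Now assume condition 1. Let $f\colon X\to Y$ lie in $\mathbf C$, and take $A,B,C$ as in Definition 4. We may assume that $A$ and $B$ are non-empty. The effect $e=1_{S_{A,B}}\circ(f\otimes\mathrm{id}_{[0,1]})$ lies in $\mathbf C$, so it is a fuzzy concept, and $e(x,\lambda)=f(x,A+_\lambda B)$. Therefore
$$f(x+_px',C)\ \ge\ e(x+_px',p)\ \ge\ e(x,1)^p\,e(x',0)^q\ =\ f(x,A)^p\,f(x',B)^q. \qquad ∎$$

## 5 Comparing the Two Definitions

Call a channel *weakly log-concave* if it satisfies (1) whenever $A,B$ are crisp concepts and $C=A+_pB$ is measurable. This is the literal wording of [12, Definition 11]. Every log-concave channel is weakly log-concave. However, the weak condition says very little when few Minkowski sums are measurable.

**Example 9 (Weakly log-concave channels need not compose).** Let $Y$ be the closed unit disc and $\pi\colon Y\to[-1,1]$ the first coordinate. Give $[-1,1]$ its Borel sets and $Y$ their preimages. Then $\pi$ is measurable and affine, hence log-concave. The crisp concepts of $Y$ are the preimages of intervals.

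Let $m$ be the uniform probability measure on $[-1,-\frac12]\cup[\frac12,1]$, and define a state $\sigma$ of $Y$ by $\sigma(\pi^{-1}M)=m(M)$. We claim that $\sigma$ is weakly log-concave.

Let $J,K$ be non-empty intervals for which $\pi^{-1}J+_p\pi^{-1}K$ is measurable. This set is then a union of fibres, so it equals $\pi^{-1}(J+_pK)$. For each $z\in J+_pK$ it contains $(z,\sqrt{1-z^2})$. That point is extreme in the disc, so it lies in both $\pi^{-1}J$ and $\pi^{-1}K$. Thus $J+_pK\subseteq J\cap K$. Comparing suprema and infima shows that $J$, $K$ and $J+_pK$ have the same endpoints. As $m$ has no atoms, they have the same measure, and (1) holds with equality.

Yet the composite $\pi\circ\sigma=m$ is not weakly log-concave. It gives mass $\frac12$ to each of $[-1,-\frac12]$ and $[\frac12,1]$, and mass $0$ to their set of midpoints $[-\frac14,\frac14]$.

Asking only that weak log-concavity survive composition with affine maps already forces Definition 4.

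**Proposition 10.** *A channel $f\colon X\to Y$ is log-concave if and only if $\pi\circ f$ is weakly log-concave for every measurable affine map $\pi$ out of $Y$. Hence $\mathbf{LCon}$ is the largest subcategory of $\mathbf{Prob}$ that contains all measurable affine maps and has only weakly log-concave morphisms.*

*Proof.* Theorem 7 gives the forward direction. For the converse, let $Z$ be the convex algebra $Y\times\mathbb R$, and declare $E\subseteq Z$ measurable when $E^0\in\Sigma_Y$. The map $\pi(y)=(y,0)$ is measurable and affine, and $(\pi\circ f)(x,E)=f(x,E^0)$.

Given non-empty crisp concepts with $A+_pB\subseteq C$, form the convex sets
$$\tilde A=\{(c+_\lambda a,\ \lambda q)\mid a\in A,\ c\in C,\ \lambda\in[0,1]\},$$
$$\tilde B=\{(c'+_\kappa b,\ -\kappa p)\mid b\in B,\ c'\in C,\ \kappa\in[0,1]\}.$$
Their sections at $0$ are $A$ and $B$. A point of $\tilde A+_p\tilde B$ has second coordinate $pq(\lambda-\kappa)$. When this vanishes, its first coordinate is $(c+_pc')+_\lambda(a+_pb)$, which lies in $C$. Every point of $C$ arises in this way, by taking $\lambda=\kappa=1$ and $c=c'$.

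So $(\tilde A+_p\tilde B)^0=C$, and all three sets are measurable in $Z$. The weak inequality for $\pi\circ f$ at $\tilde A,\tilde B$ is therefore (1) for $f$ at $A,B,C$. ∎

On many familiar spaces the distinction disappears.

**Proposition 11.** *Every weakly log-concave channel $f\colon X\to Y$ is log-concave if either of the following holds.*

1. *The set $A+_pB$ is measurable for all $p$ and all crisp concepts $A,B$ of $Y$. This includes well-behaved spaces and spaces with the discrete $\sigma$-algebra.*
2. *$Y$ is a Borel subset of a Polish space, with its Borel $\sigma$-algebra, and $(y,y',\lambda)\mapsto y+_\lambda y'$ is continuous on $Y\times Y\times(0,1)$.*

*Proof.* The first case follows from monotonicity of the measure $f(x+_px')$.

For the second, we use that a finite Borel measure on a Polish space is inner regular: the measure of a Borel set is the supremum of the measures of its compact subsets [7, Theorem 17.11]. So $A$ contains a $\sigma$-compact set $K_0$ with $f(x,K_0)=f(x,A)$. Let $K_{n+1}$ be the image of $K_n\times K_n\times(0,1)$ under convex combination. Then $A'=\bigcup_nK_n$ is a convex, $\sigma$-compact subset of $A$ with the same $f(x)$-measure.

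Choose $B'\subseteq B$ likewise for $f(x')$. The set $A'+_pB'\subseteq C$ is $\sigma$-compact, hence measurable, and so
$$f(x+_px',C)\ \ge\ f(x+_px',A'+_pB')\ \ge\ f(x,A)^p\,f(x',B)^q. \qquad ∎$$

Combining this with Theorem 7 gives the theorem in its literal wording on these spaces.

**Corollary 12.** *Take any class of convex spaces that contains $I$, is closed under $\otimes$, and whose members each satisfy a condition of Proposition 11. The weakly log-concave channels between its members form a symmetric monoidal subcategory of $\mathbf{Prob}$.*

The spaces satisfying the second condition form one such class, because the product and Borel $\sigma$-algebras coincide on finite products of separable metrisable spaces. This class contains all convex Borel subsets of separable Banach spaces and all countable discrete semilattices. In particular, it contains the colour, taste and food spaces of [12].
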